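# On the Memory of Nearly Least Restrictive Safety Filters for Discrete-time Linear Systems with Noisy Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much a safety filter must remember when a discrete-time linear system with $n\ge2$ states is observed through noisy outputs, and the constraint and noise sets are convex and compact. A filter is called $\epsilon$-permissive if it passes every input that the least restrictive filter would pass were the noise bounds larger by $\epsilon$. Whenever the initial set can be kept safe under these larger bounds, we construct a safe $\epsilon$-permissive filter with $O(\epsilon^{-(n-1)/(n+1)}\log^2(1/\epsilon))$ bits of memory. An integrator shows that this exponent is optimal in the worst case for every $n\ge2$. We also prove that the backward reachable families of a nontrivial invariant family with a positive noise margin approach the maximal family exponentially fast, with the error measured by the noise margin.

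## I. Introduction

A safety filter sits between a nominal controller and a plant, and overrides the inputs that could lead to a constraint violation [1]. If the state is measured, the least restrictive filter is given by the maximal robust controlled invariant set (RCIS) [2] and needs no memory. A good approximation of it also needs little foresight. For linear systems with convex compact constraint and disturbance sets, Liu and Ozay [3] proved that the backward reachable sets of a convex compact RCIS converge exponentially to the maximal RCIS, provided that one of them contains the original RCIS in its interior.

With noisy outputs, the state is replaced by the *information set*, which consists of all states compatible with the past data [4], [5]. Optimal controllers are functions of this set [6], and invariance becomes a property of families of sets [7]. The information set can grow more complicated with every measurement. Practical designs therefore enclose it in an ellipsoid or a set of bounded complexity [8], [9], or combine an estimator with a bound on its error [10], [11]. These designs guarantee safety. However, they do not tell us how much of the past must be kept to come close to the least restrictive filter.

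Our main contribution is to determine this amount up to a squared logarithm. Consider linear systems with $n\ge2$ states and convex compact constraint and noise sets, started from a set that can be kept safe when the noise bounds are enlarged by $\epsilon$. To pass every input that is safe under the enlarged bounds, the worst-case memory is of order
$$\epsilon^{-(n-1)/(n+1)}.$$
Approximating a general convex set to accuracy $\epsilon$ takes order $\epsilon^{-(n-1)/2}$ facets [12]. Our exponent is smaller and stays below $1$ in every dimension. The upper bound comes from a set-valued estimator that requires neither stability nor observability. The lower bound holds for an integrator. For that system it also shows that no finite-order filter with a continuous update is least restrictive. All these bounds concern memory, not running time.

Two further results complement the main one. First, exponential convergence as in [3] persists under output feedback, if the target family has a positive noise margin and the error is measured by the noise margin. Second, for even $n$ and suitable plants depending on $\epsilon$, safety alone requires order $\epsilon^{-n/(n+4)}$ bits. This matches the exponent of the upper bound when $n=2$.

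Section II defines invariant families and filters. Section III states the results. Section IV proves the upper bound and Section V the lower bound. Section VI discusses related work, and Section VII concludes. The remaining proofs are in the Appendix.

**Notation:** The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, and $\mathbb B$ is the closed unit ball of the appropriate dimension. Sums of sets are Minkowski sums. Inequalities between vectors are componentwise. For a relation $\Gamma\subseteq\mathbb R^n\times\mathbb R^n$, we write $\Gamma(X)=\{x^+\mid \exists x\in X,\ (x,x^+)\in\Gamma\}$ and $\Gamma^\eta(X)=\Gamma(X+\eta\mathbb B)$. Juxtaposition of such maps denotes composition. Throughout, $\gamma=(n-1)/(n+1)$.

## II. Preliminaries

Consider the system
$$\Sigma:\quad x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t+1)=Hx(t+1)+v(t),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and noise $(w,v)\in D$. The initial state lies in a known compact convex set $X_0$. The pair $(x(t),u(t))$ must remain in the safe set $S_{xu}$.

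**Assumption 1.** The sets $S_{xu}$ and $D$ are nonempty, convex and compact.

Fix $\rho\ge1$ such that the ball $\mathbb X=\rho\mathbb B$ contains the projection of $S_{xu}$ onto the state space. As in [13], we measure accuracy by enlarging the noise set. For $\epsilon\ge0$, let $D_\epsilon=D+\epsilon(\mathbb B\times\mathbb B)$ and
$$Post_\epsilon(X,u,y)=\{x^+\mid \exists x\in X,\ (x^+-Ax-Bu,\ y-Hx^+)\in D_\epsilon\}.$$
The information set under $D_\epsilon$ is given by $X^\epsilon(0)=X_0$ and
$$X^\epsilon(t+1)=Post_\epsilon(X^\epsilon(t),u(t),y(t+1)).$$
It is compact and convex.

**Definition 1.** A *family* is a collection $\mathcal C$ of compact convex subsets of $\mathbb R^n$ that contains the empty set and every compact convex subset of each of its members. Its *admissible inputs* at $X$ and its *backward reachable family* are
$$U_\epsilon(X,\mathcal C)=\{u\mid X\times\{u\}\subseteq S_{xu},\ Post_\epsilon(X,u,y)\in\mathcal C\text{ for all }y\},$$
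$$Pre_\epsilon(\mathcal C)=\{X\text{ compact convex}\mid U_\epsilon(X,\mathcal C)\ne\emptyset\}.$$
The family $\mathcal C$ is *$\epsilon$-invariant* if $\mathcal C\subseteq Pre_\epsilon(\mathcal C)$.

The set $U_\epsilon(X,\mathcal C)$ can only grow when $X$ shrinks, $\epsilon$ decreases or $\mathcal C$ grows. In particular, $Pre_\epsilon(\mathcal C)$ is a family. Every member of an invariant family lies in $\mathbb X$.

The union of all $\epsilon$-invariant families is $\epsilon$-invariant, and we denote it by $\mathcal C^\epsilon_{max}$. A compact convex set belongs to $\mathcal C^\epsilon_{max}$ exactly when some causal output feedback is safe from that set against $D_\epsilon$. Indeed, choosing admissible inputs gives such a feedback. Conversely, the compact convex subsets of the information sets that occur under a safe feedback form an $\epsilon$-invariant family. Hence the least restrictive filter for $D_\epsilon$ passes exactly the inputs in $U_\epsilon(X^\epsilon(t),\mathcal C^\epsilon_{max})$.

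**Definition 2.** A *filter* receives proposed inputs $\bar u(t)$ and evolves from a fixed $q(0)$ by
$$u(t)=g(q(t),\bar u(t)),\qquad q(t+1)=f(q(t),\bar u(t),y(t+1)),\qquad q(t)\in Q.$$
It has *$b$ bits* if $|Q|\le2^b$. A *run* is a closed-loop trajectory with $x(0)\in X_0$, noise in $D$ and arbitrary proposals. The filter is

- *safe* if $(x(t),u(t))\in S_{xu}$ at all times in every run;
- *$\epsilon$-permissive* if, in every run, $u(t)=\bar u(t)$ whenever $\bar u(t)\in U_\epsilon(X^\epsilon(t),\mathcal C^\epsilon_{max})$.

The maps $f$ and $g$ are arbitrary and may depend on the problem data, including $X_0$ and $\epsilon$. Only the information carried from one step to the next is counted. We address two questions:

> *(i) How many bits does a safe $\epsilon$-permissive filter need? (ii) How many backward steps from a given invariant family are needed to cover $\mathcal C^\epsilon_{max}$?*

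## III. Main Result

A simple example suggests the answer to (i).

**Example 1.** Let $x(t+1)=x(t)$, $H=I$, $D=\{0\}\times2\mathbb B$ and $X_0=\mathbb B$. We want to maintain a set between $X^0(t)$ and $X^\epsilon(t)$. Under $D_\epsilon$, an output received $s$ steps ago confines the state to a ball of radius $2+(s+1)\epsilon$.

*Case 1:* All outputs are zero. Then $X^0(1)=\mathbb B$ and $X^\epsilon(1)=(1+\epsilon)\mathbb B$. A polytope between these balls needs order $\epsilon^{-(n-1)/2}$ facets.

*Case 2:* One output has norm $2$ and the others are zero. That output removes a cap of depth $1$ from $\mathbb B$, and part of the cap stays excluded for about $1/\epsilon$ steps. A window of raw data must therefore have length of order $1/\epsilon$.

*Case 3:* Each of $L$ successive outputs removes a small cap, and the caps are disjoint and of equal depth. Their depth is at most of order $L^{-2/(n-1)}$. By the time the last cap is removed, the first has been eroded by about $L\epsilon$. All the caps matter at once only if $L\epsilon\lesssim L^{-2/(n-1)}$, that is, $L\lesssim\epsilon^{-\gamma}$.

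The first two cases give the costs of the two obvious representations. The third suggests that both are wasteful, because fine detail takes a long time to acquire and is lost quickly. This reasoning does not carry over directly to other systems, whose dynamics may turn a shallow cap into a deep one. Nevertheless, it gives the correct worst-case exponent.

**Theorem 1.** *Let $n\ge2$.*

*(a) Under Assumption 1, for every $\epsilon\in(0,1/2]$ and $X_0\in\mathcal C^\epsilon_{max}$, there is a safe $\epsilon$-permissive filter with at most*
$$c_1\,\epsilon^{-\gamma}\log^2(1/\epsilon)$$
*bits. The constant $c_1$ depends only on $n$, $p$ and upper bounds on $\rho$, $\|A\|$, $\|H\|$ and $\max_{d\in D}\|d\|$.*

*(b) There are a system satisfying Assumption 1, a set $X_0\in\mathcal C^1_{max}$ and a constant $c_2>0$, all independent of $\epsilon$, with the following property. For all sufficiently small $\epsilon>0$, every safe $\epsilon$-permissive filter needs at least $c_2\epsilon^{-\gamma}$ bits. If instead $Q=\mathbb R^k$ and $f$ is continuous, then $k\ge c_2\epsilon^{-\gamma}$.*

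A $0$-permissive filter is $\epsilon$-permissive for every $\epsilon>0$. Thus the system in (b) has no safe $0$-permissive filter of finite order with a continuous update.

The next theorem answers question (ii). Its margin $\sigma$ plays the role of the interior condition in [3].

**Theorem 2.** *Under Assumption 1, let $\sigma>0$ and let $\mathcal C_0$ be a $\sigma$-invariant family with a nonempty member. Put $\mathcal C_k=Pre_0^k(\mathcal C_0)$ and*
$$N_0=\lfloor\rho\|A\|/\sigma\rfloor+2,\qquad a=1-\frac{\sigma}{2\rho},\qquad c=\frac{4\rho^2}{\sigma}.$$
*Then $a\in(0,1)$, and for all $k\ge1$,*
$$\mathcal C_{max}^{\,ca^k}\subseteq\mathcal C_{N_0+k}\subseteq\mathcal C^0_{max}.$$

For $0<\epsilon\le\sigma$, apply Theorem 2 with $D_{\epsilon/2}$ and $\sigma/2$ in place of $D$ and $\sigma$. For some $k=O(\log(1/\epsilon))$, the family $Pre^k_{\epsilon/2}(\mathcal C_0)$ is then $(\epsilon/2)$-invariant and contains $\mathcal C^\epsilon_{max}$. The filter of Section IV can be built on any such family. Given $\mathcal C_0$, the required horizon is therefore logarithmic in $1/\epsilon$, although the required memory can be polynomial.

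Finally, polynomial memory can be necessary even if permissiveness is not required.

**Theorem 3.** *Let $n\ge2$ be even. For a sequence of values $\epsilon\to0$, there are systems with $n$ states, $n+1$ inputs, $n+1$ outputs and polytopic $S_{xu}$ and $D$, whose data depend on $\epsilon$ but are uniformly bounded, such that:*

*(a) $X_0=\mathbb B$ belongs to $\mathcal C^\epsilon_{max}$;*

*(b) every safe filter needs $\Omega(\epsilon^{-n/(n+4)})$ bits.*

A filter that ignores its proposals is an ordinary controller. For $n=2$, the exponent $1/3$ is thus also the worst-case exponent for safe control from sets in $\mathcal C^\epsilon_{max}$.

## IV. Proof of the Main Result

We prove Theorem 1(a) in three steps. The first compresses the distant past, the second builds an estimator, and the third closes the loop.

Each input-output pair defines a convex relation between consecutive states. The key fact is that an old information set can be replaced by a simple polyhedron *once the next $L$ relations are known*. The cost is that of an approximation to accuracy $L\eta$, while the error amounts to a perturbation of only $\eta$ per step. Below, $c_n$ is the constant in Dudley's theorem (Lemma 1 in the Appendix).

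**Theorem 4.** *Let $n\ge2$ and $\eta>0$. Let $K\subseteq2\mathbb X$ be nonempty, compact and convex, and let $\Gamma_1,\dots,\Gamma_L\subseteq\mathbb X\times\mathbb X$ be compact and convex. Put*
$$M=\Big\lceil c_n\Big(1+\frac{8\rho}{L\eta}\Big)^{(n-1)/2}\Big\rceil,\qquad N=\lfloor2nM\ln(2LM+1)\rfloor+1.\tag{2}$$
*There is an intersection $P\supseteq K$ of at most $N$ closed half-spaces such that*
$$\Gamma_L\cdots\Gamma_1(P)\subseteq\Gamma^\eta_L\cdots\Gamma^\eta_1(K).\tag{3}$$

*Sketch proof.* Suppose that a trajectory is within $L\eta/2$ of the propagated set at half of the times. It can then be joined from $K$ by one jump at any of those times, and averaging these choices gives jumps of size at most $\eta$. Hence every trajectory that must be excluded is far from the propagated set most of the time. At each such time it violates one of $M$ coarse inequalities. We pull all these inequalities back to time zero by separating $K$ from backward reachable sets. A small random sample of them then suffices. The Appendix gives the full proof. ∎

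The second step applies Theorem 4 once every $L$ steps.

**Theorem 5.** *Under Assumption 1, let $n\ge2$, $\epsilon\in(0,1/2]$ and $X_0\subseteq\mathbb X$. There is a finite-state estimator, driven by $(u(t),y(t+1))$, whose state determines a compact convex set $\hat X(t)$ with $\hat X(0)=X_0$ and the following properties.*

*(a) If $x(0)\in X_0$, the noise lies in $D$ and $x(0),\dots,x(t)\in\mathbb X$, then $x(t)\in\hat X(t)$.*

*(b) For all data, $\hat X(t+1)\subseteq Post_\epsilon(\hat X(t),u(t),y(t+1))$.*

*(c) The estimator has $O(\epsilon^{-\gamma}\log^2(1/\epsilon))$ bits, with a constant depending only on the quantities listed in Theorem 1(a).*

*Sketch proof.* Store one polyhedron and at most $2L$ rounded data pairs. Up to logarithms, this costs $L+(L\epsilon)^{-(n-1)/2}$, and the two terms balance at $L=\epsilon^{-\gamma}$. Inclusion (3) preserves (b) when old data are discarded. The Appendix gives the full proof. ∎

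For the third step, let $\mathcal C$ be any $(\epsilon/2)$-invariant family containing $\mathcal C^\epsilon_{max}$, for instance $\mathcal C^\epsilon_{max}$ itself. Run the estimator of Theorem 5 with accuracy $\epsilon/2$. The filter passes $\bar u(t)$ if it lies in $U_{\epsilon/2}(\hat X(t),\mathcal C)$. Otherwise it applies a fixed element of that set. It needs no memory beyond that of the estimator.

We show by induction that $x(t)\in\hat X(t)$ and $\hat X(t)\in\mathcal C$ in every run. Both statements hold at $t=0$. Suppose that they hold up to time $t$. By invariance, the set of admissible inputs is nonempty, and the chosen input satisfies $(x(t),u(t))\in S_{xu}$. The set
$$Post_{\epsilon/2}(\hat X(t),u(t),y(t+1))$$
belongs to $\mathcal C$ and contains $x(t+1)$. Hence $x(t+1)\in\mathbb X$, and Theorem 5(a) gives $x(t+1)\in\hat X(t+1)$. Theorem 5(b) gives $\hat X(t+1)\in\mathcal C$. The filter is therefore well defined and safe.

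Iterating Theorem 5(b) yields $\hat X(t)\subseteq X^\epsilon(t)$. By monotonicity,
$$U_\epsilon(X^\epsilon(t),\mathcal C^\epsilon_{max})\subseteq U_{\epsilon/2}(\hat X(t),\mathcal C).$$
The filter is thus $\epsilon$-permissive, which proves Theorem 1(a).

## V. Worst-Case Example

This section proves Theorem 1(b). Consider the integrator $A=B=H=I$ with
$$D=[-1,0]^n\times2\mathbb B,\qquad S_{xu}=R\mathbb B\times2R\mathbb B,\qquad R=10n,\qquad X_0=\mathbb B.$$

*Proposals that must be passed.* Let $\mathcal C$ consist of the compact convex subsets of the sets $R\mathbb B\cap(y+3\mathbb B)$, $y\in\mathbb R^n$. For a nonempty member, the input $u=-y$ has norm at most $R+3\le2R$. Under $D_1$, each successor then has norm at most $4+\sqrt n\le R$ and lies within distance $3$ of the next output. So $\mathcal C$ is $1$-invariant, and it contains $X_0$. Consequently, for $\epsilon\le1$, an $\epsilon$-permissive filter passes $\bar u\in2R\mathbb B$ whenever
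$$X^\epsilon(t)\subseteq R\mathbb B\quad\text{and}\quad X^\epsilon(t)+\bar u+[-1,0]^n+\epsilon\mathbb B\subseteq R\mathbb B.\tag{4}$$

*Writing a word.* Put $\delta=\epsilon^{2/(n+1)}$, so that $\epsilon^{-\gamma}=\delta^{-(n-1)/2}=\delta/\epsilon$. The unit vectors with all coordinates at least $1/(2\sqrt n)$ form a subset of the sphere with nonempty relative interior. By a volume argument, for a small constant $\kappa\le1/4$ depending only on $n$, this subset contains $L=\lfloor\kappa\epsilon^{-\gamma}\rfloor$ vectors $\theta_1,\dots,\theta_L$ with $\|\theta_i-\theta_j\|^2\ge5\delta$ for $i\ne j$. For small $\epsilon$ we also have $(L+2)\epsilon\le\delta/2$.

For $\alpha\in[0,1]^L$, feed the filter the proposals $\bar u(0)=\dots=\bar u(L)=0$ and the outputs
$$y(j)=-\alpha_j(1+\delta)\theta_j\quad(1\le j\le L),\qquad y(L+1)=0.$$
All outputs have norm at most $2$, so $X^\epsilon(t)\subseteq5\mathbb B$. By (4) and induction, the zero proposals are passed, and the record comes from a run with $x\equiv0$ and $w\equiv0$. Let $q_\alpha$ be the filter state at time $L+1$.

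If $\alpha_j=0$, the same record also comes from a run with $x\equiv\theta_j$. Indeed, for $i\ne j$,
$$\|\theta_j+(1+\delta)\theta_i\|^2=(2+\delta)^2-(1+\delta)\|\theta_i-\theta_j\|^2\le4.$$
Convexity of the norm then gives $\|\theta_j-y(i)\|\le2$ for every $\alpha_i\in[0,1]$.

*Reading a letter.* At time $L+1$, propose $\bar u=s\theta_j$ with $s=R-1+\delta/2$.

If $\alpha_j=0$, a safe filter cannot pass this proposal. The state may be $\theta_j$, and its successor with $w=0$ would have norm $R+\delta/2$.

If $\alpha_j=1$, the filter must pass it. To check (4), take $z\in X^\epsilon(L+1)+[-1,0]^n+\epsilon\mathbb B$. This point is obtained from a point of $y(j)+(2+\epsilon)\mathbb B$ by at most $L+1$ increments in $[-1,0]^n+\epsilon\mathbb B$. Hence $z\le z'$ for some $z'$ with $\|z'-y(j)\|\le2+(L+2)\epsilon$. Since $y(L+1)=0$, every coordinate of $z$ is at least $-5$. Every coordinate of $s\theta_j$ is at least $(10n-1)/(2\sqrt n)\ge5$. Thus $0\le z+s\theta_j\le z'+s\theta_j$, and
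$$\|z+s\theta_j\|\le\|z'+s\theta_j\|\le(s-1-\delta)+2+(L+2)\epsilon\le R.$$

*Counting.* We have shown that $q_\alpha\ne q_{\alpha'}$ whenever $\alpha_j=1$ and $\alpha'_j=0$ for some $j$. The $2^L$ binary words therefore give distinct states, and the filter needs at least $L$ bits.

If $Q=\mathbb R^k$ and $f$ is continuous, then $\alpha\mapsto q_\alpha$ is continuous. The Borsuk–Ulam theorem states that a continuous map from the sphere $S^{L-1}$ to $\mathbb R^{L-1}$ identifies two antipodal points. If $k<L$, it gives a boundary point $\alpha$ of the cube with $q_\alpha=q_{\mathbf 1-\alpha}$. Some coordinate of $\alpha$ is $0$ or $1$, a contradiction. Hence $k\ge L$, and Theorem 1(b) follows.

## VI. Discussion

We first compare Theorem 2 with [3]. The proof there rests on the superadditivity of backward reachable sets under Minkowski sums, which fails with partial measurements. For example, take $n=2$, $A=I$, $B=0$, $H=[1\ \ 0]$, no noise and a large safe set. Both diagonals of a square are reduced to singletons by one measurement, but their Minkowski average is not. Our proof first makes two simulated plants share the same uncertainty, so that they differ by a known vector. It then shifts weight geometrically from one to the other, following the idea of [3]. Correcting outputs by known offsets is related to the purified outputs of [14]. Unlike [3], we claim convergence only in the noise margin, not in Hausdorff distance.

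The closest earlier works on the memory question are [6] and [7]. They show that information sets are the right state for worst-case output feedback, but do not bound the memory needed for near-optimality. Processing data in blocks [15] and summarizing the data before a moving window [16] are established techniques. Selecting separating half-spaces by set covering and sampling is also known [17], [18]. To our knowledge, the averaging and pull-back argument of Theorem 4 and the resulting exponent are new in this setting. Streaming approximations of convex hulls [19] are subject to the larger exponent $(n-1)/2$, because old data there must stay accurate forever.

In stochastic models, finite windows are near-optimal under filter stability or related conditions [20], [21], and memory lower bounds are studied in [22]. Those results concern expected performance or success probabilities. With worst-case noise, Section V shows that old data can remain essential even when the process noise is full-dimensional and every state is measured.

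## VII. Conclusion

For linear systems with $n\ge2$ states, convex compact constraint and noise sets, and an initial set that is safe with margin $\epsilon$, the worst-case memory of a safe $\epsilon$-permissive filter is $\epsilon^{-(n-1)/(n+1)}$ up to a squared logarithm. Given a nontrivial invariant family with a positive margin, a logarithmic horizon suffices.

Three questions remain open. The first is whether the logarithms in Theorem 1(a) can be removed. The second is the exact exponent for safety without permissiveness when $n\ge3$. The third is the time needed to evaluate the filter, which we have not bounded.

## Appendix

### A. Auxiliary lemmas

The first two lemmas are classical.

**Lemma 1** (Dudley [12]). *For $n\ge2$ there is a constant $c_n$ such that, for every convex body $Y\subseteq r\mathbb B$ and every $\tau\in(0,r]$, some polytope with at most $c_n(r/\tau)^{(n-1)/2}$ facets contains $Y$ and is contained in $Y+\tau\mathbb B$.*

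**Lemma 2.** *Any $k$ affine functions on $\mathbb R^n$ take at most $(2k+1)^n$ sign patterns in $\{-,0,+\}^k$.*

*Proof.* Let $F(k,n)$ be the largest possible number of patterns. An additional nonconstant function splits only the regions that meet its zero set, each into at most three parts. So $F(k,n)\le F(k-1,n)+2F(k-1,n-1)$, with $F(0,n)=F(k,0)=1$. The bound follows by induction. ∎

In the setting of Theorem 4, a *path* of length $t$ is a sequence $x_0,\dots,x_t$ with $(x_{s-1},x_s)\in\Gamma_s$ for $1\le s\le t$. Put $K_0=K$, $K_t=\Gamma_t(K_{t-1})$ and $K^*=\Gamma^\eta_L\cdots\Gamma^\eta_1(K)$.

**Lemma 3.** *Let $x_0,\dots,x_L$ be a path, and let $J\subseteq\{0,\dots,L-1\}$ be nonempty. If $x_t\in K_t+|J|\eta\mathbb B$ for all $t\in J$, then $x_L\in K^*$.*

*Proof.* For each $t\in J$, choose a path $z^t_0,\dots,z^t_t$ with $z^t_0\in K$ and $\|x_t-z^t_t\|\le|J|\eta$. Put $z^t_s=x_s$ for $s>t$. Define jumps by $e^t_t=x_t-z^t_t$ and $e^t_s=0$ for $s\ne t$. Then
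$$z_0^t\in K,\qquad(z^t_{s-1}+e^t_{s-1},\,z^t_s)\in\Gamma_s\quad(1\le s\le L),\qquad z^t_L=x_L.$$
By convexity, the averages $z_s$ and $e_s$ over $t\in J$ satisfy the same conditions. At most one term in the average $e_s$ is nonzero, so $\|e_s\|\le\eta$. Hence $x_L\in K^*$. ∎

### B. Proofs of Theorems 2–5

**Proof of Theorem 2.** Under $D_\sigma$ and an admissible input, the successors of a point in a member of $\mathcal C_0$ contain a ball of radius $\sigma$ and lie in $\mathbb X$. Hence $\sigma\le\rho$ and $a\in[1/2,1)$. Since $\mathcal C_0$ is also $0$-invariant, monotonicity gives $\mathcal C_k\subseteq Pre_0(\mathcal C_k)$ for all $k$. This proves the second inclusion.

For the first inclusion, let $\epsilon=ca^k$ and let $X\in\mathcal C^\epsilon_{max}$ be nonempty. We construct an output feedback that, for $x(0)\in X$ and noise in $D$, is safe before time $T=N_0+k$ and determines from the outputs a member of $\mathcal C_0$ containing $x(T)$. The information set at time $T$ then belongs to $\mathcal C_0$, and backward induction gives $X\in\mathcal C_T$.

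We use two virtual copies of (1), with states $\xi,\zeta$, inputs $u^\xi,u^\zeta$ and outputs $y^\xi,y^\zeta$.

- The first starts in $X$. Its controller keeps its information set under $D_\epsilon$ in $\mathcal C^\epsilon_{max}$.
- The second starts at a known point with $\{\zeta(0)\}\in\mathcal C_0$. Its controller keeps its information set under $D_\sigma$ in $\mathcal C_0$.

We must check that the virtual outputs can be computed from the real ones, and that the virtual noises lie in $D_\epsilon$ and $D_\sigma$, respectively.

*Phase 1.* Let $T_1=N_0-1$ and $\mu_t=t/T_1$, and fix $(\bar w,\bar v)\in D$. Up to time $T_1$, the first copy is the real plant. Define $\zeta(t)=\mu_tx(t)+e(t)$, where $e(0)=\zeta(0)$ and, for $t<T_1$,
$$e(t+1)=Ae(t)+B\big(u^\zeta(t)-\mu_{t+1}u(t)\big)+(1-\mu_{t+1})\bar w,$$
$$y^\zeta(t+1)=\mu_{t+1}y(t+1)+He(t+1)+(1-\mu_{t+1})\bar v.$$
Both $e$ and $y^\zeta$ are known. Substitution shows that the second copy obeys (1) with the noise
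$$\mu_{t+1}(w(t),v(t))+(1-\mu_{t+1})(\bar w,\bar v)+(Ax(t)/T_1,\,0).$$
This lies in $D_\sigma$, because $D$ is convex and $\|Ax(t)\|/T_1\le\sigma$. At time $T_1$ we have $x=\xi$, and the gap $\Delta=\zeta-\xi$ is known.

*Phase 2.* Put $\lambda_0=0$ and $\lambda_j=a^{k+1-j}$ for $1\le j\le k+1$. At time $T_1+j$, we maintain $x=(1-\lambda_j)\xi+\lambda_j\zeta$ with a known gap $\Delta$. For $j\le k$, apply $u=(1-\lambda_j)u^\xi+\lambda_ju^\zeta$. Convexity gives $(x,u)\in S_{xu}$.

With the true noise $w$, let $\xi'=A\xi+Bu^\xi+w$ and $\zeta'=A\zeta+Bu^\zeta+w$. These are possible successors in the two copies, so both lie in $\mathbb X$. The vector
$$\Delta'=\zeta'-\xi'=A\Delta+B(u^\zeta-u^\xi)$$
is known, has norm at most $2\rho$, and satisfies $x^+=\xi'+\lambda_j\Delta'$. Define the next virtual states by
$$(\xi^+,\zeta^+)=\begin{cases}\big(\xi'-\frac{\lambda_1}{1-\lambda_1}\Delta',\ \zeta'\big),&j=0,\\[2pt] \big(\xi',\ \zeta'-(1-a)\Delta'\big),&j\ge1.\end{cases}$$
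In both cases $x^+=(1-\lambda_{j+1})\xi^++\lambda_{j+1}\zeta^+$, and the new gap is known. The shift has norm at most $2\rho a^k/(1-a)=\epsilon$ in the first case and at most $2\rho(1-a)=\sigma$ in the second.

The offsets $\xi^+-x^+$ and $\zeta^+-x^+$ are known multiples of the new gap. Give the copies the outputs $y^++H(\xi^+-x^+)$ and $y^++H(\zeta^+-x^+)$. Each copy then experiences the true noise $(w,v)$ plus its own shift, as required.

At time $T_1+k+1=T$ the weight equals $1$. So $x(T)=\zeta(T)$ lies in the information set of the second copy, which belongs to $\mathcal C_0$. ∎

**Proof of Theorem 3.** Let $k=n/2$, let $\ell\ge3$ be odd, and put
$$L=\ell^k,\qquad\delta=\frac1{k\ell^2},\qquad T=4nL,\qquad\epsilon=\frac{\delta}{T}.$$
Then $L=\Theta(\epsilon^{-n/(n+4)})$ as $\ell\to\infty$. Let $A$ be block diagonal, with block $i$ the planar rotation by $2\pi/\ell^i$ for $1\le i\le k$. Thus $A^L=I$. Put $\theta=k^{-1/2}(1,0,\dots,1,0)$ and $\theta_t=A^{-t}\theta$.

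Suppose that $s\not\equiv t\pmod L$, and let $i$ be the least index with $\ell^i\nmid s-t$. Block $i$ of $A^{s-t}$ is a nontrivial rotation by a multiple of $2\pi/\ell$. Since $\ell$ is odd, the angle of block $1$ differs from $\pi$ by at least $\pi/\ell$. Hence $\|\theta_s\pm\theta_t\|\ge2k^{-1/2}\sin(\pi/(2\ell))\ge2\sqrt\delta$. It follows that
$$(1+\delta)\,|\langle\theta_s,\theta_t\rangle|\le(1+\delta)(1-2\delta)\le1-\delta.\tag{5}$$

The system has input $(u_1,u_2)$ and output $(y_1,y_2)$ in $\mathbb R\times\mathbb R^n$:
$$x^+=Ax+u_2+w,\qquad y_1=\langle\theta,x\rangle+v_1,\qquad y_2=x+v_2.$$
The noise bounds are $\|w\|_\infty\le\epsilon$, $|v_1|\le1$ and $\|v_2\|_\infty\le2$. The safe set is given by
$$\|x\|_\infty\le6n,\qquad\|u_2\|_\infty\le6n,\qquad|u_1-\langle\theta,Ax\rangle|\le1+\delta/2.$$
Define the offset $o(0)=0$, $o(t+1)=Ao(t)+u_2(t)$, and write $x(t)=o(t)+A^tz(t)$. Apart from terms in $o(t)$, the output $y_1(t)$ measures $\langle\theta_t,z(t)\rangle$, while $u_1(t)$ must estimate $\langle\theta_{t+1},z(t)\rangle$.

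*(a)* Under $D_\epsilon$, we have $\|w\|\le2n\epsilon\le1$ and $\|v_2\|\le2n$. Take $u_2(0)=0$ and $u_2(t)=-Ay_2(t)$ afterwards. Then $\|x\|\le3n$ and $\|u_2\|\le5n$. Estimate $\langle\theta_{t+1},z(t)\rangle$ by $0$ for $t<L$, and by $y_1(t+1-L)-\langle\theta,o(t+1-L)\rangle$ for $t\ge L$. Since $z$ moves by at most $2n\epsilon$ per step, the error is at most $1+2nL\epsilon=1+\delta/2$. So $\mathbb B\in\mathcal C^\epsilon_{max}$.

*(b)* Take a safe filter with $b$ bits and set all proposals to zero. For $\beta\in\{-1,1\}^L$, indexed modulo $L$, feed it
$$y_1(t)=\langle\theta,o(t)\rangle+\beta_t\epsilon t,\qquad y_2(t)=o(t)\qquad(1\le t\le T).$$
For every $j$, this record comes from a run with $z(t)=\beta_j(1+\epsilon t)\theta_j$. Indeed, $\|w\|=\epsilon$ and $\|v_2\|\le1+\delta$. Also $|v_1|=1$ if $t\equiv j$, and $|v_1|\le1$ otherwise by (5).

Safety gives $\|o(T)\|_\infty\le6n+2$. Divide this box into $C=O(\delta^{-n})$ cells of diameter at most $\delta/2$, and suppose that $2^L>2^bC$. Then two words $\beta\ne\beta'$ give the same state $q(T)$ and offsets with $\|o(T)-o'(T)\|\le\delta/2$. We may assume that $\beta_j=1$ and $\beta'_j=-1$ for some $1\le j\le L$.

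Continue the two corresponding runs with $w=0$, so that $z=(1+\delta)\theta_j$ and $z'=-(1+\delta)\theta_j$. For $T<t<T+j$, give both runs the outputs $y_1(t)=\langle\theta,o(t)\rangle$ and $y_2(t)=o(t)$. Their inputs coincide, so their offsets remain within $\delta/2$. Since $t\not\equiv j$ at these times, (5) gives $|v_1|\le1-\delta/2$ in both runs. Moreover, $\|v_2\|\le1+3\delta/2\le2$. Both runs are therefore valid.

At time $T+j-1$, the two values of $\langle\theta,Ax\rangle$ differ by at least $2(1+\delta)-\delta/2>2+\delta$. The common input $u_1$ violates the constraint in one of the runs, a contradiction. Hence $b\ge L-\log_2C=\Omega(L)$. ∎

**Proof of Theorem 4.** Put $\delta=L\eta/2$. Call a path of length $L$ *bad* if its endpoint is not in $K^*$, and call its first point a *bad start*. It suffices to find $P\supseteq K$ containing no bad start. By Lemma 3, a bad path satisfies
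$$x_t\notin K_t+\delta\mathbb B\quad\text{for more than }L/2\text{ times }t\in\{0,\dots,L-1\}.\tag{6}$$

For each $t\in\{0,\dots,L-1\}$, we choose closed convex sets $G_{t,1},\dots,G_{t,M}$ that miss $K_t$ and cover the complement of $K_t+\delta\mathbb B$. If $K_t$ is empty, take $G_{t,j}=\mathbb R^n$. Otherwise, apply Lemma 1 to $K_t+(\delta/2)\mathbb B$ with $r=2\rho+\delta/2$ and $\tau=\delta/2$. The resulting polytope has at most $M$ facets, contains $K_t$ in its interior, and lies in $K_t+\delta\mathbb B$. Take the closed outer half-spaces of its facets, with repetitions if necessary.

Consider the backward reachable sets
$$W_{t,j}=\{x_0\in\mathbb X\mid\text{some path of length }t\text{ from }x_0\text{ ends in }G_{t,j}\}.$$
Each is a projection of a compact convex set, and is therefore compact and convex. It misses $K$ because $G_{t,j}$ misses $K_t$. By strict separation, there is an open half-space $O_{t,j}\supseteq W_{t,j}$ that misses $K$. By (6), every bad start lies in $O_{t,j}$ for more than $L/2$ of the $LM$ pairs $(t,j)$.

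Draw $N$ pairs independently and uniformly. A given bad start avoids all the corresponding half-spaces with probability at most $e^{-N/(2M)}$. This event depends only on which half-spaces contain the point. By Lemma 2, there are at most $(2LM+1)^n$ possibilities. The choice of $N$ in (2) gives
$$(2LM+1)^ne^{-N/(2M)}<1.$$
Thus some $N$ of the half-spaces cover every bad start. Let $P$ be the complement of their union. ∎

**Proof of Theorem 5.** Put $\eta=\epsilon/(2+2\|A\|)$ and $L=\lceil\epsilon^{-\gamma}\rceil$.

*Rounding the data.* If $x(t-1),x(t)\in\mathbb X$ and the noise lies in $D$, then $(Bu(t-1),y(t))$ belongs to the bounded set
$$Z=\{(x^+-Ax-w,\ Hx^++v)\mid x,x^+\in\mathbb X,\ (w,v)\in D\}.$$
On data outside $Z$, the estimator enters an absorbing state with $\hat X=\emptyset$, which is consistent with (a) and (b). Otherwise it rounds the pair to a point $(\hat r,\hat y)$ of a fixed finite grid, with an error of norm at most $\eta$ in each of the two components. This point takes $O(\log(1/\epsilon))$ bits and defines the compact convex relation
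$$\Gamma_t=\{(x,x^+)\in\mathbb X\times\mathbb X\mid(x^+-Ax-\hat r,\ \hat y-Hx^+)\in D_\eta\}.$$
Every true transition within $\mathbb X$ belongs to $\Gamma_t$. Since $2\eta+2\|A\|\eta=\epsilon$, we also have, for every $X$,
$$\Gamma_t^{2\eta}(X)\subseteq Post_\epsilon(X,u(t-1),y(t)).\tag{7}$$

*Rounding the polyhedron.* Let $Y\subseteq\mathbb X$ be nonempty, compact and convex, and consider $L$ consecutive relations $\Gamma_{s+1},\dots,\Gamma_{s+L}$. Apply Theorem 4 to $K=Y+\eta\mathbb B$ to obtain $P$. Write each inequality of $P$ as $\langle h,x\rangle\le\beta$ with $\|h\|=1$. Then $\beta\ge\max_{x\in Y}\langle h,x\rangle+\eta$.

Replace $h$ by a nearest point $\hat h$ of a fixed minimal $\eta/(3\rho)$-net of the unit sphere. Let $\hat\beta$ be $\max_{x\in Y}\langle\hat h,x\rangle$ rounded up to a multiple of $\eta/3$. The inequality $\langle\hat h,x\rangle\le\hat\beta$ holds on $Y$ and takes $O(\log(1/\epsilon))$ bits. If $x\in\mathbb X$ satisfies it, then
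$$\langle h,x\rangle\le\hat\beta+\eta/3\le\max_{x'\in Y}\langle h,x'\rangle+\eta\le\beta.$$
The rounded polyhedron $\hat P$ therefore satisfies $Y\subseteq\hat P$ and $\hat P\cap\mathbb X\subseteq P$. By (3),
$$\Gamma_{s+L}\cdots\Gamma_{s+1}(\hat P)\subseteq\Gamma^{2\eta}_{s+L}\cdots\Gamma^{2\eta}_{s+1}(Y).\tag{8}$$
For $Y=\emptyset$, take $\hat P=\emptyset$.

*The estimator.* Block $j$ consists of the relations $\Gamma_{jL+1},\dots,\Gamma_{(j+1)L}$. Start with $Y_0=X_0$. For $jL\le t<(j+1)L$, define
$$\hat X(t)=\Gamma_t^{2\eta}\cdots\Gamma^{2\eta}_{jL+1}(Y_j),$$
so that $\hat X(jL)=Y_j$. When block $j$ is complete, choose by a fixed rule a rounded polyhedron $\hat P_j\supseteq Y_j$ satisfying (8) for that block, and put
$$Y_{j+1}=\Gamma_{(j+1)L}\cdots\Gamma_{jL+1}(\hat P_j).$$

During block $j\ge1$, the memory holds $\hat P_{j-1}$, the rounded data of block $j-1$, the rounded data received so far in block $j$, and $t\bmod L$. During block $0$, a flag indicating $Y_0=X_0$ replaces the first two items. The memory determines $Y_j$ and $\hat X(t)$. At the end of the block, together with the last data pair, it determines $\hat P_j$. The older polyhedron and block are then erased.

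Property (a) follows by induction, because true transitions belong to the relations and $Y_j\subseteq\hat P_j$. Property (b) follows from (7) inside a block, and from (8) and (7) at the end of a block.

Finally, $L\eta=\Omega(\epsilon^{2/(n+1)})$. Hence (2) gives $M=O(\epsilon^{-\gamma})$ and $N=O(\epsilon^{-\gamma}\log(1/\epsilon))$. The memory takes $O((L+N)\log(1/\epsilon))$ bits, which proves (c). ∎
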